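\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\sX}{\mathsf X}
\newcommand{\sU}{\mathsf U}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sG}{\mathsf G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\enc}{enc}
\DeclareMathOperator{\dec}{dec}

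\title{Finite-Action Markov Games with Nonsingular Drift:\\
A Necessary and Sufficient Condition on the Noise for\\
Approximate Stationary Equilibria and Finite Model Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard existence theorems for stationary $\varepsilon$-equilibria of discounted nonzero-sum Markov games on Borel spaces assume that the transition probabilities have densities with respect to a common measure. We determine exactly how far this can be relaxed for systems $x_{t+1}=f(x_t,a_t)+w_t$ on $\R^d$ or on a torus, with finite action sets, bounded Borel costs, a nonsingular drift $f$ (preimages of Lebesgue null sets are null), and an absolutely continuous initial distribution. A noise law guarantees stationary $\varepsilon$-equilibria for the given initial distribution in all such games if and only if its characteristic function vanishes at infinity. This condition allows purely singular noise. When it holds, every stationary perfect equilibrium of a sufficiently fine quantized model is an $\varepsilon$-equilibrium of the original game. When it fails, some two-player game with continuous drift and costs has no stationary $\varepsilon$-equilibrium for small $\varepsilon$. These statements follow from a theorem on arbitrary noise kernels with atomless input and output laws, where the condition is compactness from $L^\infty$ to $L^1$. On the torus, if the drifts are smooth local diffeomorphisms and the characteristic function decays polynomially, we also obtain $\varepsilon$-equilibria that are valid for all initial states simultaneously.
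\end{abstract}

\section{Introduction}

Discounted Markov games with finitely many states and actions have stationary equilibria. This is due to Shapley \cite{Sha53} in the zero-sum case and to Fink \cite{Fin64} in general. On uncountable state spaces the two cases behave differently. A zero-sum game with finite action sets has stationary optimal policies for every Borel transition kernel, because its optimality operator is a contraction. A nonzero-sum game may have no stationary equilibrium even when its kernel is \emph{dominated}, that is, when all transition probabilities have densities with respect to one probability measure \cite{Lev13,LeMc15}. The exact existence theorems in \cite{NoRa92,Dug12,HeSu17} therefore combine domination with a public signal, or with a structure that plays the same role.

Approximate equilibria are more accessible. Whitt \cite{Whi80} obtained them under uniform total variation conditions. Nowak \cite{Now85} showed that no continuity in the state is needed when the kernel is dominated. His theorem was extended to unbounded costs in \cite{NoAl02}, and Ja\'skiewicz and Nowak \cite[Theorem 2.8]{JaNo22} proved it for all dominated kernels that are continuous in total variation in the actions. These proofs pass through games with countably many states.

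Saldi, Arslan and Y\"uksel \cite{SAY24}, motivated by multi-agent learning, proposed an explicit construction: quantize the state space, average the costs and transitions over the cells, and play an equilibrium of the resulting finite game. One of their aims is to dispense with densities. They work under setwise continuity of the kernel, and they point out that weak continuity is enough for zero-sum games and teams. Setwise continuity, however, itself produces a dominating measure (Lemma~\ref{lem:compact} below). To our knowledge, stationary approximate equilibria for undominated kernels are known only under special structure, such as the purely atomic transitions with a smooth orbit relation treated in \cite{HeLe19}. On the negative side, Levy \cite{Lev13} gave a deterministic game in which no stationary policy is an approximate equilibrium for all initial states. Simon and Tomkowicz \cite{SiTo18} gave a Bayesian game that has no approximate equilibrium even in the ex ante sense.

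This leaves the whole range between no noise and noise with a density. We ask which noise is enough for the finite model construction to succeed, and whether some other construction could succeed with less. For finite action sets, nonsingular drifts and a given initial distribution, we answer both questions. The condition is compactness of the noise kernel as an operator from $L^\infty$ to $L^1$. Under this condition finite models work. Without it there is a game in which approximate stationary equilibria do not exist, so no method can produce them.

Sufficiency has a short explanation. The equilibrium costs of the finite models are bounded, but they have no common modulus of continuity. A compact kernel maps them into a compact set, on which the quantization error is uniformly small. Necessity is the main part of the paper. We show that every noncompact kernel transmits infinitely many independent signs with a fixed positive correlation. A continuation cost can then store a point of an infinite-dimensional Hilbert space. We design a game whose equilibrium conditions say that this point is an approximate fixed point of a map that has none.

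Several ingredients of this argument come from elsewhere. The map is a version of the one of Lin and Sternfeld \cite{LiSt85}; see also \cite{HPV89}. The calculations with signs use the noise operator on the Boolean cube \cite{ODo14}. One player copies the other, as in imitation games \cite{McTo10}, and circuits have been embedded in finite Markov games to prove computational hardness \cite{DGZ22,JMS22}. We use the finite model of \cite{SAY24}, but none of the results of that paper.

\smallskip
\noindent{\bf Contributions of the Paper.}
(i) We prove that stationary perfect equilibria of fine quantized models are approximate equilibria for a given initial distribution whenever the kernel is nonsingular and compact with respect to a reference measure that dominates this distribution (Theorem~\ref{thm:finite}). Neither a density nor continuity in the state is needed. Compact action sets are allowed if the costs are continuous, and the kernel is continuous in total variation, in the actions.
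(ii) If in addition the $m$-step transition laws are uniformly absolutely continuous for some $m$, a correction on a small set gives an approximate equilibrium for all initial states (Theorem~\ref{thm:perfect}).
(iii) For a noise kernel with atomless input and output laws, we show that compactness is equivalent to the existence of approximate stationary equilibria in all finite-action games with nonsingular drift driven by that noise. It is also equivalent to the success of finite models in all these games. Two players suffice for necessity, at every discount factor (Theorem~\ref{thm:main}).
(iv) For additive noise and absolutely continuous initial distributions, the condition says that the characteristic function vanishes at infinity, and the counterexamples can be taken weakly continuous (Theorem~\ref{thm:additive}). If singular drifts and arbitrary initial distributions are admitted, a density becomes necessary (Proposition~\ref{prop:singular}).

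\smallskip
\noindent{\bf Notation.}
For a Borel space $\sX$, we write $\cP(\sX)$ for its probability measures and $B(\sX)$ for its bounded Borel functions, with the supremum norm $\|\cdot\|$. We set $\|\mu-\mu'\|_{TV}=\sup_{\|v\|\le1}|\int v\,d\mu-\int v\,d\mu'|$. For a stochastic kernel $K$ on $\sX$ given $\sU$, we put $Kv(u)=\int v(y)K(dy|u)$ and $\mu K=\int K(\cdot|u)\mu(du)$. A uniformly bounded sequence $v_n$ is \emph{weak$^*$ null} for $\nu$ if $\int gv_n\,d\nu\to0$ for all $g\in L^1(\nu)$. The norms of Euclidean spaces and of $\ell^2$ are denoted by $|\cdot|$, and $\T^d=\R^d/\mathbb Z^d$.

\section{Nonzero-Sum Markov Games}\label{sec:model}

A game consists of a Borel state space $\sX$, compact metric action spaces $\sA^1,\dots,\sA^N$ with product $\sA$, one-stage costs $c^i\in B(\sX\times\sA)$, a transition kernel $p(\cdot|x,a)$, and a discount factor $\beta\in(0,1)$. We write $P_a$ for the kernel $p(\cdot|\cdot,a)$.

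A policy of player $i$ selects a distribution on $\sA^i$ at each time, as a Borel function of the past states and actions and the current state. It is \emph{stationary} if it is a fixed function of the current state. The players randomize independently. For a joint policy $\pi$ and an initial distribution $\lambda_0$, player $i$ minimizes
\[
J^i(\pi,\lambda_0)=\E^\pi_{\lambda_0}\sum_{t=0}^\infty\beta^tc^i(x_t,a_t).
\]
We write $J^i(\pi,x)$ when $\lambda_0$ is the point mass at $x$. All these costs are bounded by $b\coloneqq\max_i\|c^i\|/(1-\beta)$. Functions of actions are extended to mixed actions by integration.

\begin{definition}
A joint policy $\pi$ is an \emph{$\varepsilon$-equilibrium for $\lambda_0$} if
\[
J^i(\pi,\lambda_0)\le J^i((\pi^{-i},\sigma^i),\lambda_0)+\varepsilon
\]
for every player $i$ and every policy $\sigma^i$. A stationary joint policy is a \emph{perfect $\varepsilon$-equilibrium} if it is an $\varepsilon$-equilibrium for every initial state. We omit $\varepsilon$ when it is zero.
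\end{definition}

\section{Finite Model Approximation of the Game}\label{sec:finite}

The following property takes the place of domination.

\begin{definition}
Let $K$ be a stochastic kernel on $\sX$ given a Borel space $\sU$, and let $\mu\in\cP(\sU)$. We call $K$ \emph{$\mu$-compact} if $\{Kv:v\in B(\sX),\ \|v\|\le1\}$ is relatively compact in $L^1(\mu)$.
\end{definition}

\begin{assumption}\label{as:main}
There is $\lambda\in\cP(\sX)$ such that the following hold.
\begin{itemize}
\item[(a)] For every $x$ and $i$, the function $c^i(x,\cdot)$ is continuous.
\item[(b)] For every $x$, the map $a\mapsto p(\cdot|x,a)$ is continuous in total variation.
\item[(c)] For every $a$, we have $\lambda P_a\ll\lambda$.
\item[(d)] For every $a$, the kernel $P_a$ is $\lambda$-compact.
\end{itemize}
\end{assumption}

Parts (a) and (b) are automatic for finite action sets. Part (c) concerns only the average of the transition probabilities, and each $p(\cdot|x,a)$ may be singular with respect to $\lambda$.

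For $\delta>0$, choose finite $\delta$-nets $\sA^i_\delta\subset\sA^i$, with product $\sA_\delta$. Choose also a finite Borel partition of $\sX$ such that the cells of diameter greater than $2\delta$ have total $\lambda$-measure at most $\delta$. Such partitions exist by separability. Let $E_\delta v(x)$ be the $\lambda$-average of $v$ over the cell containing $x$. On a $\lambda$-null cell we use any fixed probability measure on that cell instead.

The \emph{$\delta$-approximation} is the finite game whose states are the cells and whose action sets are the $\sA^i_\delta$. Its costs are $E_\delta c^i(\cdot,a)$, and its probability of moving to a cell $S$ is $E_\delta p(S|\cdot,a)$. This is the model of \cite{SAY24} with weighting measure $\lambda$. It has a stationary perfect equilibrium by \cite{Fin64}. We regard its policies and cost functions as piecewise constant functions on $\sX$.

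The operators $E_\delta$ are contractions of $L^1(\lambda)$. As $\delta\to0$ they converge to the identity on bounded Lipschitz functions, which are dense. Hence, for any choice of the partitions,
\begin{equation}\label{eq:uniform}
\lim_{\delta\to0}\ \sup_{v\in\mathcal C}\|v-E_\delta v\|_{L^1(\lambda)}=0
\quad\text{for every relatively compact }\mathcal C\subset L^1(\lambda).
\end{equation}

\subsection{Preliminary Results}

We first collect some facts about compact kernels. The characteristic function of a law $\rho$ is denoted by $\hat\rho$. On the torus this means its sequence of Fourier coefficients.

\begin{lemma}\label{lem:compact}
Let $K$ be a stochastic kernel on $\sX$ given $\sU$, and let $\mu\in\cP(\sU)$.
\begin{itemize}
\item[(i)] Suppose that $\mu K\ll\nu\in\cP(\sX)$. If $v_n$ is weak$^*$ null for $\nu$, then $Kv_n$ is weak$^*$ null for $\mu$. The kernel is $\mu$-compact if and only if $\|Kv_n\|_{L^1(\mu)}\to0$ for all such sequences.
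\item[(ii)] A setwise continuous kernel is dominated, and a dominated kernel is $\mu$-compact for every $\mu$.
\item[(iii)] If $K$ is $\mu$-compact and a Borel map $f:\sX\to\sU$ satisfies $\lambda\circ f^{-1}\ll\mu$, then $K(\cdot|f(\cdot))$ is $\lambda$-compact.
\item[(iv)] Let $\sU=\sX$ be $\R^d$ or $\T^d$, let $\mu$ be equivalent to Lebesgue measure, and let $K(\cdot|u)$ be the law of $u+w$, where $w$ has law $\rho$. Then $K$ is $\mu$-compact if and only if $\hat\rho$ vanishes at infinity.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For $g\in L^1(\mu)$, the signed measure $(g\mu)K$ is absolutely continuous with respect to $\nu$. This gives the first claim. A weak$^*$ null sequence in a compact subset of $L^1(\mu)$ converges to zero in norm. Conversely, every bounded sequence in $L^\infty(\nu)$ has a weak$^*$ convergent subsequence, since $L^1(\nu)$ is separable. The stated condition makes its image converge in norm.

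(ii) Let $u_1,u_2,\dots$ be dense in $\sU$ and put $\nu=\sum_j2^{-j}K(\cdot|u_j)$. If $\nu(B)=0$, then the continuous function $K(B|\cdot)$ vanishes on a dense set, hence everywhere. If $\nu$ dominates $K$ and $v_n$ is weak$^*$ null for $\nu$, then $Kv_n\to0$ pointwise, and (i) applies.

(iii) A uniformly bounded sequence that converges in $L^1(\mu)$ also converges in $L^1(\lambda\circ f^{-1})$.

(iv) The law $\nu=\mu*\rho$ is equivalent to Lebesgue measure. Suppose that $\hat\rho$ vanishes at infinity. Let $v_n$ be weak$^*$ null with $\|v_n\|\le1$, and let $B$ be a ball, or the whole torus. The Fourier transforms of $v_n\one_B$ are bounded uniformly and in $L^2$, and they tend to zero pointwise. Splitting the frequencies into a large ball and its complement, we obtain $K(v_n\one_B)\to0$ in $L^2(dx)$ from Plancherel's identity. Hence $K(v_n\one_B)\to0$ in $L^1(\mu)$. The remainder satisfies $\|K(v_n\one_{B^c})\|_{L^1(\mu)}\le\nu(B^c)$, which can be made arbitrarily small. So $K$ is $\mu$-compact by (i).

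Conversely, characters $v_n$ with frequencies $k_n\to\infty$ are weak$^*$ null by the Riemann--Lebesgue lemma, and $|Kv_n|\equiv|\hat\rho(k_n)|$. Apply (i) to their real and imaginary parts.
\end{proof}

For $W\in B(\sX)^N$, the one-shot game at $x$ with continuation $W$ has costs
\[
H^i_W(x,a)=c^i(x,a)+\beta P_aW^i(x).
\]
For a stationary joint policy $\pi$ and $V\in B(\sX)^N$, define the defect
\[
\Delta(\pi,V,W)(x)=\max_i\max\Big\{\big|V^i(x)-H^i_W(x,\pi(x))\big|,\ V^i(x)-\min_{a^i}H^i_W(x,\pi^{-i}(x),a^i)\Big\}.
\]
We also put $\cM v=\max_aP_av$ and
\[
\omega_\delta(x)=\max_{a,a'}\Big\{\max_i|c^i(x,a)-c^i(x,a')|+\|p(\cdot|x,a)-p(\cdot|x,a')\|_{TV}\Big\},
\]
where $a$ and $a'$ are at distance at most $\delta$ in each coordinate. Under Assumption~\ref{as:main}(a),(b) these functions are Borel, since the extrema may be taken over countable dense sets. Moreover, $\omega_\delta\to0$ pointwise and boundedly.

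\begin{lemma}\label{lem:verify}
Under Assumption~\ref{as:main}(a),(b), a stationary joint policy $\pi$ is an $\varepsilon$-equilibrium for $\lambda_0$ with
\[
\varepsilon=2\sup_\sigma\E^\sigma_{\lambda_0}\sum_{t\ge0}\beta^t\Delta(\pi,V,V)(x_t),
\]
for any $V\in B(\sX)^N$. The supremum is over all joint policies.
\end{lemma}

\begin{proof}
Under $(\pi^{-i},\sigma^i)$, the conditional expectation of $c^i(x_t,a_t)+\beta V^i(x_{t+1})-V^i(x_t)$ given the history up to $x_t$ is at least $-\Delta(\pi,V,V)(x_t)$. Under $\pi$ it is at most $\Delta(\pi,V,V)(x_t)$. Multiply by $\beta^t$, take expectations, and sum over $t$.
\end{proof}

\begin{lemma}\label{lem:occupation}
Suppose that Assumption~\ref{as:main}(a)--(c) holds and $\lambda_0\ll\lambda$. If the functions $v_n\ge0$ are uniformly bounded and tend to zero in $L^1(\lambda)$, then so do the functions $\cM v_n$, and
\[
\sup_\sigma\E^\sigma_{\lambda_0}\sum_{t\ge0}\beta^tv_n(x_t)\to0 .
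\]
\end{lemma}

\begin{proof}
We have $\cM v_n\le\|v_n\|\,\omega_\delta+\sum_{a\in\sA_\delta}P_av_n$, and $\int P_av_n\,d\lambda\to0$ by (c). Letting $n\to\infty$ and then $\delta\to0$ proves the first claim. By iteration, $\int\cM^tv_n\,d\lambda_0\to0$ for each $t$. This integral bounds $\E^\sigma_{\lambda_0}v_n(x_t)$ for every $\sigma$, so the second claim follows by dominated convergence.
\end{proof}

\section{Existence of Approximate Stationary Equilibria}\label{sec:existence}

We first treat a given initial distribution.

\begin{theorem}\label{thm:finite}
Suppose that Assumption~\ref{as:main} holds, and let $\lambda_0\ll\lambda$ and $\varepsilon>0$. For all sufficiently small $\delta$, every stationary perfect equilibrium of every $\delta$-approximation is an $\varepsilon$-equilibrium of the original game for $\lambda_0$.
\end{theorem}

\begin{proof}
Take any sequence $\delta\to0$, any $\delta$-approximations, and any stationary perfect equilibria $\pi_\delta$ of these. Let $V_\delta$ be their cost functions in the finite games, so that $\|V^i_\delta\|\le b$. Write $H^i_\delta=H^i_{V_\delta}$ and $\bar H^i_\delta(\cdot,a)=E_\delta H^i_\delta(\cdot,a)$. The optimality equations of the finite game read
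\[
V^i_\delta(x)=\bar H^i_\delta(x,\pi_\delta(x))=\min_{a^i\in\sA^i_\delta}\bar H^i_\delta(x,\pi^{-i}_\delta(x),a^i).
\]
Consequently,
\[
\Delta(\pi_\delta,V_\delta,V_\delta)\le(1+b)\omega_\delta+\max_i\max_{a\in\sA_\delta}|H^i_\delta(\cdot,a)-\bar H^i_\delta(\cdot,a)| .
\]
Fix $\delta'>0$ and a product $\sA_{\delta'}$ of finite $\delta'$-nets. The last maximum is at most
\[
(1+b)(\omega_{\delta'}+E_\delta\omega_{\delta'})+\sum_i\sum_{a\in\sA_{\delta'}}|H^i_\delta(\cdot,a)-E_\delta H^i_\delta(\cdot,a)| .
\]
For fixed $i$ and $a$, the functions $H^i_\delta(\cdot,a)$ lie in the set $\{c^i(\cdot,a)+\beta P_av:\|v\|\le b\}$, which is relatively compact in $L^1(\lambda)$. Thus the double sum tends to zero in $L^1(\lambda)$ by \eqref{eq:uniform}. Letting $\delta'\to0$ afterwards gives
\begin{equation}\label{eq:defect}
\int\Delta(\pi_\delta,V_\delta,V_\delta)\,d\lambda\to0 .
\end{equation}
The theorem now follows from Lemmas~\ref{lem:verify} and~\ref{lem:occupation}.
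\end{proof}

If the kernel is dominated by $\nu$, then parts (c) and (d) of the assumption hold with $\lambda=(\lambda_0+\nu)/2$, for an arbitrary $\lambda_0$. With this weighting measure, Theorem~\ref{thm:finite} therefore covers setwise continuous games with finite action sets, at any prescribed initial state. For infinite action sets, our hypotheses and those of \cite{SAY24} are not comparable.

\subsection*{Extension to All Initial States}

The defect in \eqref{eq:defect} may be large on a small set of states. Solving the one-shot games again on that set removes it, but creates a new defect at the states that lead there. Under the next hypothesis this process stops.

\begin{theorem}\label{thm:perfect}
Suppose that Assumption~\ref{as:main} holds and that, for some $m\ge1$,
\begin{equation}\label{eq:mstep}
\|\cM^m\one_B\|\to0\quad\text{as }\lambda(B)\to0 .
\end{equation}
Then, for every $\varepsilon>0$, the game has a stationary perfect $\varepsilon$-equilibrium. It can be chosen to agree with an equilibrium of a $\delta$-approximation outside a set of $\lambda$-measure at most $\varepsilon$.
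\end{theorem}

\begin{proof}
Choose $\eta>0$ with $2(1+2bm)\eta\le(1-\beta)\varepsilon$. Start from $(\pi_0,V_0)=(\pi_\delta,V_\delta)$, and put
\[
B_0=\{\Delta(\pi_0,V_0,V_0)>\eta\},\qquad B_{k+1}=\{\cM\one_{B_k}>\eta\}.
\]
By \eqref{eq:defect} and Lemma~\ref{lem:occupation}, $\lambda(B_k)\to0$ as $\delta\to0$, for each $k$. Induction gives $\cM^k\one_{B_0}\ge\eta^k\one_{B_k}$. By \eqref{eq:mstep}, we may thus fix $\delta$ so that $B_m$ is empty and $\sum_{k<m}\lambda(B_k)\le\varepsilon$.

Define $(\pi_{k+1},V_{k+1})$ to equal $(\pi_k,V_k)$ outside $B_k$. At $x\in B_k$, let it be a mixed Nash equilibrium of $H_{V_k}(x,\cdot)$ together with its cost vector. A Borel choice exists, because the equilibrium correspondence on $C(\sA)^N$ has a closed graph and nonempty values in a compact metric space. The bound $\|V^i_k\|\le b$ is preserved.

We claim that $\Delta(\pi_k,V_k,V_k)\le(1+2bk)\eta$ outside $B_k$. This holds for $k=0$. If it holds for $k$, then $\Delta(\pi_{k+1},V_{k+1},V_k)\le(1+2bk)\eta$ everywhere. Outside $B_{k+1}$ we also have
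\[
|P_a(V^i_{k+1}-V^i_k)|\le2b\,\cM\one_{B_k}\le2b\eta,
\]
which proves the claim for $k+1$. Since $B_m$ is empty, Lemma~\ref{lem:verify} shows that $\pi_m$ is a perfect $\varepsilon$-equilibrium.
\end{proof}

\section{Necessity of Compactness}\label{sec:necessity}

Throughout this section, $K$ is a stochastic kernel on $\sX$ given a Borel space $\sU$. We fix $\mu\in\cP(\sU)$, put $\nu=\mu K$, and assume that $\mu$ and $\nu$ are atomless.

\begin{definition}
A game is \emph{driven by $(K,\mu)$} if its action sets are finite and
\[
p(\cdot|x,a)=K(\cdot|f(x,a))
\]
for a Borel drift $f:\sX\times\sA\to\sU$ such that $\nu\circ f(\cdot,a)^{-1}\ll\mu$ for every $a$.
\end{definition}

When $K$ is not $\mu$-compact, we shall construct such a game without approximate stationary equilibria. We first build a map on Hilbert space with no approximate fixed point, using only a few operations. We then show that these operations can be carried out through $K$. This gives a functional equation with no approximate solution, which we finally turn into a game.

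\subsection{A Map without Approximate Fixed Points}

Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$. Let $S$ be the right shift and $S^*$ the left shift, and write $zz'$ for the coordinatewise product of two vectors.

A \emph{circuit} is a finite program that starts from an input $z\in\ell^2$ and the constant vector $e_0$. Each step applies one of the following operations to vectors and scalars already computed:
\begin{itemize}
\item add two vectors, multiply a vector by a scalar, or apply $S$ or $S^*$;
\item evaluate a continuous function of finitely many scalars (constants are allowed);
\item form the coordinatewise product or the inner product of two vectors.
\end{itemize}
Steps of the last kind are called \emph{gates}. Let $\sB\subset\ell^2$ be a closed ball about the origin, of radius at least one. A map from $\sB$ to $\ell^2$ or to $\R$ is \emph{approximable} if it is a uniform limit on $\sB$ of outputs of circuits.

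Each of the operations is bounded and uniformly continuous on bounded sets. Hence approximable maps are bounded and uniformly continuous, and their class is closed under the operations and under uniform limits.

\begin{lemma}\label{lem:map}
There is an approximable map $\Phi:\sB\to\ell^2$ such that
\[
\sup_{z\in\sB}\sum_n|\Phi(z)_n|\le1
\qquad\text{and}\qquad
\inf_{z\in\sB}|z-\Phi(z)|>0 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: A map on a fan.}
Put $\Lambda(t)=(1-|t|)^+$ and $\gamma(s)=\sum_{n\ge0}\Lambda(s-n)e_n$ for $s\ge0$. The set
\[
\Sigma=\{r\gamma(s):0\le r\le1,\ s\ge0\}\subset\sB
\]
consists of the nonnegative vectors that are supported on two consecutive coordinates and have coordinate sum $r\le1$. Define
\begin{align*}
h&=1-\min\{1,(s-1)^+\}\,\Lambda(4r-1),\\
\tau&=-\min\{s,2\}+(1+\min\{s,2\})\min\{1,(4r-2)^+\},
\end{align*}
and define $\Psi:\Sigma\to\Sigma$ by
\[
\Psi(r\gamma(s))=\begin{cases}h\,e_0,&r\le1/4,\\ h\,\gamma(s+\tau),&r\ge1/4.\end{cases}
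\]
At $r=0$ the value is $e_0$ for all $s$. At $r=1/4$ the two formulas agree, because $s+\tau=0$ if $s\le2$, and $h=0$ if $s\ge2$. We claim that
\begin{equation}\label{eq:displacement}
|y-\Psi(y)|\ge1/10\qquad(y\in\Sigma).
\end{equation}

Suppose first that $1/2\le r\le3/4$, or that $r\le1/2$ and $s\le1$. Then $h=1$, so the coordinate sums of $y$ and $\Psi(y)$ differ by at least $1/4$. Their difference has at most four nonzero coordinates, so its norm is at least $1/8$.

In all other cases $\Psi(y)=h\gamma(s')$ with $|s-s'|\ge1$. Moreover $\max\{r,h\}\ge1/5$, since $h\ge1-4r$. We have $|\gamma(s)|^2,|\gamma(s')|^2\ge1/2$ and $\langle\gamma(s),\gamma(s')\rangle\le1/4$. Therefore
\[
|y-\Psi(y)|^2\ge\tfrac12(r^2+h^2-rh)\ge\tfrac38\max\{r,h\}^2>\tfrac1{100}.
\]

\emph{Step 2: A retraction onto the fan.}
For $z\in\sB$, put
\[
\vartheta=\Big(\sum_{|k-n|\ge2}z_k^2z_n^2\Big)^{1/4},\qquad
z'_n=(z_n-\vartheta)^+,\qquad
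\Pi(z)=\frac{z'}{\max\{1,\sum_nz'_n\}} .
\]
Two coordinates of $z$ with $|k-n|\ge2$ cannot both exceed $\vartheta$. Thus $z'$ is supported on two consecutive coordinates, and $\Pi(z)\in\Sigma$. On $\Sigma$ we have $\vartheta=0$, so $\Pi$ is the identity there. Set $\Phi=\Psi\circ\Pi$.

\emph{Step 3: Approximability.}
We use the following observation. Let $v^1,\dots,v^k$ be approximable vectors, and let $\theta$ be a finite tuple of approximable scalars. Let $\varphi(v,\theta)$ be continuous, and suppose that it vanishes for all $v$ in a fixed neighborhood of $0\in\R^k$. Then the vector with coordinates $\varphi(v^1_n,\dots,v^k_n,\theta)$ is approximable.

To see this, approximate the continuous function $\varphi(v,\theta)/|v|^2$ within $\eta$ by a polynomial $Q$, on a compact set containing all the arguments that occur. Applying $|v|^2Q(v,\theta)$ coordinatewise uses only the permitted operations. The sum of the absolute errors over all coordinates is at most $\eta\sum_j|v^j|^2$.

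The scalar $\vartheta$ is approximable, since
\[
\vartheta^4=\langle z,z\rangle^2-\langle zz,zz\rangle-2\langle zz,S(zz)\rangle .
\]
The observation applies to the vector with coordinates $(z_n-|\vartheta|-\eta)^+$, which is within $\sqrt2\,\eta$ of $z'$. So $z'$ is approximable. Also $(\sum_nz'_n)^2=\langle z',z'\rangle+2\langle z',Sz'\rangle$. It follows that $y=\Pi(z)=r\gamma(s)$ and the scalars $r,y_0,y_1$ are approximable. So is
\[
h=1-(r-y_0-y_1)\,\Lambda(4r-1)/r,
\]
where the quotient $\Lambda(4r-1)/r$ is taken to be $4$ at $r=0$.

Put $g=y/\max\{r,1/4\}$, with $g_n=0$ for $n<0$. When $r\ge1/4$ we have $g=\gamma(s)$ and $\min\{s,2\}=2-2g_0-g_1$. In that region $\tau$ therefore agrees with an approximable scalar, and
\begin{equation}\label{eq:slide}
\gamma(s+\tau)_n=\Big(2\sum_{|j|\le3}g_{n+j}-1\Big)^+\Lambda\Big(\tau+\sum_{|j|\le4}j\,g_{n+j}\Big).
\end{equation}
Indeed, the last sum equals $s-n$ when $|s-n|\le4$. The first factor is $1$ when $|s-n|\le3$ and $0$ when $|s-n|\ge4$. Finally, $\Lambda(s+\tau-n)=0$ when $|s-n|\ge3$, because $|\tau|\le2$.

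By the observation, the right side of \eqref{eq:slide} defines an approximable vector $\tilde g$ on $\sB$. For $\eta<1/4$, let $\chi_\eta$ be continuous and nondecreasing, equal to $0$ for $r\le1/4$ and to $1$ for $r\ge1/4+\eta$. The approximable map
\[
he_0+\chi_\eta(r)\,h\,(\tilde g-e_0)
\]
differs from $\Phi$ only when $1/4<r<1/4+\eta$ and $s>2$. There $h\le4\eta$, so the difference has norm at most $8\eta$. Hence $\Phi$ is approximable.

Finally, suppose that $|z^k-\Phi(z^k)|\to0$, and put $y^k=\Phi(z^k)\in\Sigma$. By uniform continuity, $|\Psi(y^k)-y^k|=|\Phi(y^k)-\Phi(z^k)|\to0$. This contradicts \eqref{eq:displacement}.
\end{proof}

\subsection{Signs Transmitted by a Noncompact Kernel}

In this subsection and the next, $\E$ denotes expectation for a pair $(u,y)$ with law $\mu(du)K(dy|u)$. We use Lyapunov's theorem in the following form \cite{DWW51}. On an atomless probability space, a function with values in $[-1,1]$ can be replaced by one with values in $\{-1,1\}$ without changing its integrals against finitely many given integrable functions.

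\begin{lemma}\label{lem:signs}
Suppose that $K$ is not $\mu$-compact. There are $m_1,m_2\in(0,1]$ such that, for every $\eta>0$, there are Borel functions $\alpha_k:\sU\to\{-1,1\}$ and $\zeta_k:\sX\to\{-1,1\}$, $k\ge1$, with the following properties. Here $\mathcal F_k$ is generated by $\alpha_j(u)$ and $\zeta_j(y)$ for $j\le k$.
\begin{itemize}
\item[(i)] $\E[\alpha_k|\mathcal F_{k-1}]=\E[\zeta_k|\mathcal F_{k-1}]=0$.
\item[(ii)] $|\E[\alpha_k\zeta_k]-m_1|\le\eta$.
\item[(iii)] $|\E[\alpha_{k+1}\zeta_{k+1}\alpha_k\zeta_j]-m_2\one_{\{j=k\}}|\le\eta/k$ for $j\le k$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:compact}(i), there is a weak$^*$ null sequence $v_n$ with $\|v_n\|\le1/2$ such that $g_n=Kv_n$ is weak$^*$ null and $\inf_n\|g_n\|_{L^2(\mu)}>0$. After passing to a subsequence, $g_n(u)v_n(y)$ converges weak$^*$ under the joint law to a function $C(u,y)$ with $|C|\le1/4$. Put
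\[
m_1=\E C=\lim_n\|g_n\|^2_{L^2(\mu)}>0,\qquad m_2=\E C^2>0 .
\]

Let $\mathcal H$ be a finite set of bounded functions of $(u,y)$, and let $\eta'>0$. We claim that there are signs $\alpha(u)$ and $\zeta(y)$ with
\begin{equation}\label{eq:onestep}
\E[\alpha h]=\E[\zeta h]=0,\qquad|\E[\alpha\zeta h]-\E[Ch]|\le\eta'\qquad(h\in\mathcal H).
\end{equation}
Subtract from $g_n$ its orthogonal projection in $L^2(\mu)$ onto the span of the functions $\E[h|u]$. These projections tend to zero in $L^\infty(\mu)$, because the span is finite-dimensional and consists of bounded functions. Do the same for $v_n$ with the functions $\E[h|y]$. For large $n$, this gives functions $g(u)$ and $v(y)$ with values in $[-1,1]$ that satisfy \eqref{eq:onestep}.

By Lyapunov's theorem, replace $g$ by a sign $\alpha$ with the same integrals against $\E[h|u]$ and $\E[vh|u]$, for $h\in\mathcal H$. Then replace $v$ by a sign $\zeta$ with the same integrals against $\E[h|y]$ and $\E[\alpha h|y]$. This proves the claim.

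Choose $(\alpha_k,\zeta_k)$ recursively from \eqref{eq:onestep}, with $\eta'=\eta/(2k)$. Take for $\mathcal H$ the functions $h$ and $Ch$, where $h$ is $\mathcal F_{k-1}$-measurable with values in $\{-1,0,1\}$. Then (i) and (ii) hold. The expectation in (iii) is within $\eta/(2k)$ of $\E[C\alpha_k\zeta_j]$. The latter is zero for $j<k$, and it is within $\eta/(2k)$ of $m_2$ for $j=k$.
\end{proof}

Property (i) has two consequences. A product of these signs has mean zero if its largest index occurs exactly once. Also, for every set $I$ of indices, the variables $(\alpha_k)_{k\in I}$ and $(\zeta_k)_{k\notin I}$ together form a family of independent fair signs.

\subsection{A Functional Equation without Approximate Solutions}

\begin{proposition}\label{prop:equation}
Suppose that $K$ is not $\mu$-compact. There are an integer $D$, a number $\varepsilon_0>0$, stochastic kernels $R_1^\pm,\dots,R_D^\pm$ on $\sU$ given $\sX$, and a Borel function $F:\sX\times[-1,1]^D\to[-1,1]$ with the following properties.
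\begin{itemize}
\item[(i)] $\nu R_q^\pm\le2\mu$ for all $q$, and the functions $F(x,\cdot)$ have a common modulus of continuity.
\item[(ii)] The kernels $R^\pm_q(\cdot|x)$ are Borel functions of a sequence of signs $\zeta(x)$. There are Borel functions $\xi_1(x),\xi_2(x),\dots$ which under $\nu$ are independent, uniform on $[0,1]$, and independent of $\zeta$.
\item[(iii)] Put $r(V)=\frac12\big(R_q^+KV-R_q^-KV\big)_{q=1}^D$. Every $V\in B(\sX)$ with $\|V\|\le1$ satisfies
\[
\big\|V-F(\cdot,r(V)(\cdot))\big\|_{L^2(\nu)}\ge\varepsilon_0 .
\]
\end{itemize}
\end{proposition}

\begin{proof}
Let $m_*=\min\{m_1,m_2\}$, and let $\sB$ be the ball of radius $2/m_*$. Take $\Phi$ from Lemma~\ref{lem:map}, and put $\varepsilon_1=\inf_{\sB}|z-\Phi(z)|$. Fix a circuit whose output is within $m_*\varepsilon_1/2$ of $\Phi$ on $\sB$.

Number its gates $1,\dots,G$ in order of evaluation. Denote the input by $z^0$ and the gate values by $z^1,\dots,z^G$. Write the two operands of gate $j$ as $O_j(z^0,\dots,z^{j-1})$ and $O'_j(z^0,\dots,z^{j-1})$, and write the output as $O_0(z^0,\dots,z^G)$. Each of these is a finite sum of terms of the form
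\begin{equation}\label{eq:terms}
(\text{a continuous function of the scalar gate values})\cdot Tv .
\end{equation}
Here $T$ is a product of shifts, and $v$ is $e_0$, the input, or the value of a product gate.

\emph{Step 1: Encoding and decoding.}
Let $\eta\in(0,1)$ and take the signs of Lemma~\ref{lem:signs}. Split the indices into infinite blocks $I_0,\dots,I_{G+1}$, each a union of pairs $\{2l-1,2l\}$. The signs $\zeta_k$ in the last block are used only as binary digits of the $\xi_l$. The remaining $\zeta_k$ form the sequence $\zeta$ in (ii).

For $j\le G$ and $n\ge0$, let $\{k,k+1\}$ be the $n$th pair of $I_j$ in increasing order, and write
\[
\alpha^j_n=\alpha_k,\quad\bar\alpha^j_n=\alpha_{k+1},\quad\zeta^j_n=\zeta_k,\quad\bar\zeta^j_n=\zeta_{k+1}.
\]
For $z\in\ell^2$, the series $\langle z,\zeta^j\rangle=\sum_nz_n\zeta^j_n$ has $L^2(\nu)$ norm $|z|$. By Khintchine's inequality it converges in $L^8(\nu)$, with norm at most a constant times $|z|$.

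For $z,z'\in\ell^2$ and $V\in L^2(\nu)$, define
\begin{align*}
\enc_0(z)&=\langle z,\zeta^0\rangle,&
\dec_0V&=m_1^{-1}\big(\E[V\alpha^0_n]\big)_n,\\
\enc_j(z,z')&=\langle z,\zeta^j\rangle\langle z',\bar\zeta^j\rangle,&
\dec_jV&=m_2^{-1}\big(\E[V\alpha^j_n\bar\alpha^j_n]\big)_n
&&\text{(product gate)},\\
\enc_j(z,z')&=\zeta^j_0\langle z,\bar\zeta^j\rangle\langle z',\bar\zeta^j\rangle,&
\dec_jV&=m_1^{-1}\E[V\alpha^j_0]
&&\text{(inner product gate)}.
\end{align*}
Bessel's inequality gives
\begin{equation}\label{eq:bessel}
|\dec_jV|\le\|V\|_{L^2(\nu)}/m_* .
\end{equation}
By independence, $\dec_j$ annihilates every function of $(\zeta_k)_{k\notin I_j}$. Moreover,
\begin{equation}\label{eq:decode}
|\dec_0\enc_0(z)-z|\le\frac{\eta|z|}{m_*},\qquad
|\dec_j\enc_j(z,z')-z\star z'|\le\frac{\eta|z||z'|}{m_*},
\end{equation}
where $\star$ is the operation of gate $j$.

The first bound in \eqref{eq:decode} follows from Lemma~\ref{lem:signs}(i),(ii). So does the second for an inner product gate, since $\E[\alpha^j_0\zeta^j_0\bar\zeta^j_l\bar\zeta^j_{l'}]$ is zero for $l\ne l'$ and equals $\E[\alpha^j_0\zeta^j_0]$ for $l=l'$. For a product gate, the largest index in $\zeta^j_l\bar\zeta^j_{l'}\alpha^j_n\bar\alpha^j_n$ occurs exactly once unless $l'=n$ and $l\le n$. Apply Lemma~\ref{lem:signs}(iii) to these $n+1$ terms, noting that the index $k$ of $\alpha^j_n$ is at least $n+1$. The error in coordinate $n$ is then at most $\eta|z||z'_n|/m_2$, as required.

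\emph{Step 2: Closing the circuit into a loop.}
Let $[\,\cdot\,]_L$ denote truncation to $[-L,L]$. For $V\in L^2(\nu)$, set $z^j=\dec_jV$ for $j=0,\dots,G$. Evaluate all the $O_j$ and $O_j'$ at these values, and define
\begin{equation}\label{eq:T}
\cT V=[\enc_0(O_0)]_1+\sum_{j=1}^G[\enc_j(O_j,O'_j)]_L .
\end{equation}
We claim that, for some choice of $L$ and $\eta$,
\begin{equation}\label{eq:gap}
\|V-\cT V\|_{L^2(\nu)}>\eta\qquad\text{for all }V\in L^2(\nu).
\end{equation}

Suppose not. Then there are $L\to\infty$, $\eta\to0$, and corresponding functions $V$ that violate \eqref{eq:gap}. The circuit stays fixed along this sequence. The $j$th summand of \eqref{eq:T} depends only on the signs in block $I_j$. By \eqref{eq:bessel}, $z^j$ is therefore within $\eta/m_*$ of $\dec_j$ applied to that summand alone. In particular $|z^0|\le(1+\eta)/m_*$, so $z^0\in\sB$.

We show by induction on $j\ge1$ that $z^j$ differs by $o(1)$ from the value of gate $j$ on input $z^0$. Suppose that this holds for the earlier gates. Then $O_j$ and $O_j'$ are bounded and differ by $o(1)$ from the true operands. Hence $\enc_j(O_j,O'_j)$ is bounded in $L^4(\nu)$, and truncation changes it by $O(1/L)$ in $L^2(\nu)$. Now \eqref{eq:bessel} and \eqref{eq:decode} give $z^j=O_j\star O'_j+o(1)$, which completes the induction.

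It follows that $|O_0-\Phi(z^0)|\le m_*\varepsilon_1/2+o(1)$. The function $\enc_0(\Phi(z^0))$ takes values in $[-1,1]$ by Lemma~\ref{lem:map}. Thus
\[
\big\|[\enc_0(O_0)]_1-\enc_0(\Phi(z^0))\big\|_{L^2(\nu)}\le m_*\varepsilon_1/2+o(1).
\]
Applying $\dec_0$ yields $|z^0-\Phi(z^0)|\le\varepsilon_1/2+o(1)$, which contradicts the definition of $\varepsilon_1$. From now on we fix $L$ and $\eta$ satisfying \eqref{eq:gap}.

\emph{Step 3: Expressing $\cT$ through stochastic kernels.}
By \eqref{eq:terms}, we can write
\[
\cT V(x)=F_0(x,\ell_1V(x),\dots,\ell_DV(x))\qquad\nu\text{-a.e.}
\]
Here $F_0$ is bounded by $b_0=1+GL$, depends on $x$ through finitely many signs, and is continuous in its other arguments. Each $\ell_qV$ is of one of two types. It is either the constant $\dec_jV$ for an inner product gate $j$, or the function $\langle\dec_jV,\omega(x)\rangle$ for $j=0$ or a product gate $j$. In the second case $\omega$ is obtained from some $\zeta^{j'}$ or $\bar\zeta^{j'}$ by shifts. So each $\omega_n$ is either identically zero or one of the $\zeta_k$, and no $\zeta_k$ is repeated.

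For the first type, let $R_q^\pm$ be $\mu$ conditioned on $\alpha^j_0=\pm1$. Then $R_q^\pm\le2\mu$ and $r_q(V)=t_q\,\ell_qV$, with $t_q=m_1$.

For the second type, let $\chi(u)$ be the sequence $(\alpha^0_n)_n$ if $j=0$, and $(\alpha^j_n\bar\alpha^j_n)_n$ otherwise. Under $\mu$ it consists of independent fair signs. Fix $t\in(0,1)$ and a regular conditional distribution $\mu(\cdot|\chi=s)$. To sample from $R^\pm_q(\cdot|x)$, draw independent signs $s_n$ with means $\pm t\omega_n(x)$, and then draw $u$ from $\mu(\cdot|\chi=s)$. When $x$ has law $\nu$, the $s_n$ are independent and fair. Hence $\nu R_q^\pm=\mu$.

The map $\varphi\mapsto\E[\varphi(s)|x]$ is an $L^2$ contraction, and it sends $\prod_{n\in I}s_n$ to $(\pm t)^{|I|}\prod_{n\in I}\omega_n$. Expanding $\E[V|\chi=s]$ in Walsh functions therefore gives
\[
R^\pm_qKV=\sum_{I\text{ finite}}(\pm t)^{|I|}\,\E\Big[V\prod_{n\in I}\chi_n\Big]\prod_{n\in I}\omega_n\qquad\text{in }L^2(\nu).
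\]
The terms of even degree cancel in $r_q(V)$. Put $t_q=tm_1$ if $j=0$, and $t_q=tm_2$ otherwise. Then the terms of degree one sum to $t_q\,\ell_qV$, and orthogonality gives
\begin{equation}\label{eq:read}
\|r_q(V)/t_q-\ell_qV\|_{L^2(\nu)}\le t^2\|V\|_{L^2(\nu)}/m_* .
\end{equation}

For $\|V\|\le b_0$, the functions $\ell_qV$ are bounded in $L^2(\nu)$ by $b_0/m_*$. The function $F_0$ is bounded, and it is uniformly continuous on bounded sets, uniformly in $x$. By \eqref{eq:read} and Chebyshev's inequality, we can thus choose $t$ so that
\[
\big\|\cT V-F_0\big(\cdot,(r_q(V)/t_q)_q\big)\big\|_{L^2(\nu)}\le\eta/2\qquad\text{whenever }\|V\|\le b_0 .
\]
In view of \eqref{eq:gap}, the proposition holds with $F(x,r)=b_0^{-1}F_0(x,(b_0r_q/t_q)_q)$ and $\varepsilon_0=\eta/(2b_0)$.
\end{proof}

\subsection{The Characterization}

We can now prove the main result.

\begin{theorem}\label{thm:main}
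Let $\mu$ and $\nu=\mu K$ be atomless, and fix any $\beta\in(0,1)$. The following are equivalent.
\begin{itemize}
\item[(a)] The kernel $K$ is $\mu$-compact.
\item[(b)] For every game driven by $(K,\mu)$, every $\lambda_0\ll\nu$ and every $\varepsilon>0$, the stationary perfect equilibria of all sufficiently fine $\delta$-approximations, formed with $\lambda=\nu$, are $\varepsilon$-equilibria for $\lambda_0$.
\item[(c)] Every two-player game driven by $(K,\mu)$ has a stationary $\varepsilon$-equilibrium for $\nu$, for every $\varepsilon>0$.
\end{itemize}
\end{theorem}

\begin{proof}
Under (a), a game driven by $(K,\mu)$ satisfies Assumption~\ref{as:main} with $\lambda=\nu$. Indeed, $\nu P_a\ll\mu K=\nu$, and $P_a$ is $\nu$-compact by Lemma~\ref{lem:compact}(iii). So (b) follows from Theorem~\ref{thm:finite}, and (b) implies (c) by \cite{Fin64}. It remains to construct a counterexample to (c) when (a) fails.

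Take the objects of Proposition~\ref{prop:equation}. In the game below, player 1 is induced to announce $r(J)(x)$, where $J$ is that player's own cost function. Player 2 copies the announcement, and the copy determines the main part of the cost of player 1 through $F$. A guessing game on the side makes player 2 supply a lottery.

\emph{Step 1: The game.}
Let $\kappa\in(0,1)$, and let $\sG$ be a finite $\kappa$-net of $[-1,1]^D$. Choose an integer $n\ge|\sG|^2/\kappa^4$, and put $\theta=\kappa^2/n$ and $\varepsilon=\kappa\theta$. For $g\in\sG$, define the stochastic kernel
\[
R_g=(1-\kappa)\mu+\frac\kappa{2D}\sum_{q=1}^D\big[(1-g_q)R_q^++(1+g_q)R_q^-\big].
\]
Then $\nu R_g\le2\mu$, and for $v\in B(\sX)$,
\begin{equation}\label{eq:Rg}
R_gKv=(1-\kappa)\int v\,d\nu+\frac\kappa{2D}\sum_q(R_q^++R_q^-)Kv-\frac\kappa D\langle g,r(v)\rangle .
\end{equation}
Choose a Borel map $\varphi_g$ such that $R_g(\cdot|x)$ is the law of $\varphi_g(\zeta(x),\xi)$ when $\xi$ is uniform on $[0,1]$.

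Both players have the action set $\sG\times\{1,\dots,n\}$. For $a^1=(g,k)$ and $a^2=(h,l)$, put
\begin{align*}
f(x,a)&=\varphi_g(\zeta(x),\xi_l(x)),\\
c^1(x,a)&=F(x,h)+\frac{\beta\kappa}{2D}|g|^2-\one_{\{k=l\}},\\
c^2(x,a)&=\one_{\{k=l\}}+\theta|g-h|^2 .
\end{align*}
Under $\nu$, the law of $f(\cdot,a)$ is $\nu R_g\le2\mu$. So this game is driven by $(K,\mu)$.

Suppose that $\pi$ is a stationary $\varepsilon$-equilibrium for $\nu$. We obtain a contradiction when $\kappa$ is small. From here on $\E$ stands for $\E^\pi_\nu$, and the constants in $O(\cdot)$ depend only on $D$ and $\beta$.

\emph{Step 2: The choice of $l$ is nearly uniform.}
Let $\pi^2(l|x)$ be the marginal probability of $l$, and put $Q=\E\sum_t\beta^t\one_{\{k_t=l_t\}}$. Player 2 can always choose $l$ uniformly, so
\[
Q\le J^2(\pi,\nu)\le\frac{1/n+4D\theta}{1-\beta}+\varepsilon .
\]
Player 1 can keep the marginal distribution of $g$ and let $k$ maximize $\pi^2(\cdot|x)$. This changes neither the law of the states nor the other terms of $c^1$. Hence
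\[
\E\sum_t\beta^t\max_l\pi^2(l|x_t)\le Q+\varepsilon .
\]
Each maximum is at least $1/n$. Considering the term $t=0$, we get $\int(\max_l\pi^2(l|x)-1/n)\,\nu(dx)=O(\theta)$. Therefore
\begin{equation}\label{eq:lottery}
\int\sum_l\Big|\pi^2(l|x)-\frac1n\Big|\,\nu(dx)=O(n\theta)=O(\kappa^2).
\end{equation}

\emph{Step 3: The one-shot problem of player 1.}
Put $J=J^1(\pi,\cdot)$, so that $\|J\|\le3/(1-\beta)$. Let $V(x)$ be the mean of $F(x,h)$ under $\pi^2(\cdot|x)$. Under $\nu$, conditionally on $\zeta$, the variables $KJ(\varphi_g(\zeta,\xi_l))$, $l=1,\dots,n$, are independent with mean $R_gKJ$. Thus
\begin{equation}\label{eq:montecarlo}
\int\max_g\Big|\frac1n\sum_lKJ(\varphi_g(\zeta,\xi_l))-R_gKJ\Big|\,d\nu\le\frac{|\sG|\,\|J\|}{\sqrt n}=O(\kappa^2).
\end{equation}

Consider the cost to player 1 of choosing $(g,k)$ at the initial state $x$ and following $\pi$ afterwards. By \eqref{eq:lottery} and \eqref{eq:montecarlo}, it equals
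\begin{equation}\label{eq:oneshot}
V(x)-\frac1n+\frac{\beta\kappa}{2D}|g|^2+\beta R_gKJ(x)+e(x,g,k),
\qquad\int\max_{g,k}|e|\,d\nu=O(\kappa^2).
\end{equation}
The mean of \eqref{eq:oneshot} under $\pi^1(\cdot|x)$ is $J(x)$. By \eqref{eq:Rg}, the function $J-V$ is therefore within $O(\kappa)$ of a constant in $L^1(\nu)$. Each $r_q$ annihilates constants. It has norm at most $2$ on $L^1(\nu)$, because $\nu R_q^\pm K\le2\nu$. Since $r(J)$ and $r(V)$ are bounded, we conclude that
\begin{equation}\label{eq:rJ}
\int|r(J)-r(V)|^2\,d\nu=O(\kappa).
\end{equation}

\emph{Step 4: The contradiction.}
Let $\bar g(x)$ be the first point of $\sG$ nearest to $r(V)(x)$. In this step $x,g,h$ denote the state and the announcements at time zero. By \eqref{eq:Rg}, the expression \eqref{eq:oneshot} is the sum of
\[
\frac{\beta\kappa}{2D}|g-r(J)(x)|^2+e(x,g,k)
\]
and a term that does not depend on the action. Player 1 can deviate to $\bar g(x)$ at time zero only. Together with \eqref{eq:rJ}, this gives
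\[
\E|g-r(J)(x)|^2\le\E|\bar g(x)-r(J)(x)|^2+O\big((\varepsilon+\kappa^2)/\kappa\big)=O(\kappa).
\]
Player 2 can replace $h$ by $\bar g(x)$ at time zero while keeping $l$. This does not affect the future, so
\[
\E|g-h|^2\le\E|g-\bar g(x)|^2+\varepsilon/\theta=O(\kappa).
\]
It follows that $\E|h-r(V)(x)|^2=O(\kappa)$. By Jensen's inequality,
\[
\|V-F(\cdot,r(V)(\cdot))\|^2_{L^2(\nu)}\le\E\big|F(x,h)-F(x,r(V)(x))\big|^2 .
\]
The functions $F(x,\cdot)$ are bounded and have a common modulus of continuity. So the right side is less than $\varepsilon_0^2$ once $\kappa$ is small enough, whatever $\pi$ may be. This contradicts Proposition~\ref{prop:equation}(iii).
\end{proof}

\begin{remark}
The theorem concerns the class of all games driven by a given noise. An individual game with a noncompact kernel may well have equilibria. In particular, zero-sum games and teams with finite action sets have them for every kernel, by the contraction argument. The obstruction also concerns stationarity, since backward induction \cite{Rie79} gives time-dependent $\varepsilon$-equilibria in our counterexample. Finally, one can adjoin an isolated initial state from which the next state always has law $\nu$. The enlarged game has no stationary $\beta\varepsilon$-equilibrium for that single initial state.
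\end{remark}

\section{Systems with Additive Noise}\label{sec:additive}

Let $\sX$ be $\R^d$ or $\T^d$. We consider games with finite action sets, bounded Borel costs, and dynamics
\begin{equation}\label{eq:system}
x_{t+1}=f(x_t,a_t)+w_t ,
\end{equation}
where $f$ is Borel and the $w_t$ are independent with law $\rho$. The drift is \emph{nonsingular} if, for each $a$, the preimage under $f(\cdot,a)$ of every Lebesgue null set is null. This holds, for example, if each $f(\cdot,a)$ is $C^1$ and its Jacobian determinant is nonzero almost everywhere.

\begin{theorem}\label{thm:additive}
Fix a noise law $\rho$ and a discount factor $\beta\in(0,1)$.
\begin{itemize}
\item[(a)] Suppose that $\hat\rho$ vanishes at infinity. Consider a game \eqref{eq:system} with nonsingular drift, an absolutely continuous $\lambda_0$, and a weighting measure $\lambda$ equivalent to Lebesgue measure. For every $\varepsilon>0$, the stationary perfect equilibria of all sufficiently fine $\delta$-approximations are $\varepsilon$-equilibria for $\lambda_0$.
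\item[(b)] Suppose that $\hat\rho$ does not vanish at infinity. There are a two-player game \eqref{eq:system} with continuous nonsingular drift and continuous costs, an absolutely continuous $\lambda_0$, and $\varepsilon>0$ such that no stationary joint policy is an $\varepsilon$-equilibrium for $\lambda_0$.
\end{itemize}
\end{theorem}

\begin{proof}
In (a), the law $\lambda P_a$ is absolutely continuous, and $P_a$ is $\lambda$-compact by Lemma~\ref{lem:compact}(iii),(iv). Thus Theorem~\ref{thm:finite} applies.

For (b), take $\mu$ equivalent to Lebesgue measure and $\lambda_0=\nu=\mu*\rho$. Lemma~\ref{lem:compact}(iv) and Theorem~\ref{thm:main} give a game with nonsingular Borel drift that has no stationary $2\varepsilon$-equilibrium for $\nu$, for some $\varepsilon>0$. We must make it continuous.

Suppose that its drift and costs are changed outside a set $Z$, without increasing the supremum norms of the costs. Under any joint policy, the two games agree until the state first leaves $Z$. Their costs from $\nu$ therefore differ by at most
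\[
2b\sup_\sigma\E^\sigma_\nu\sum_t\beta^t\one_{Z^c}(x_t),
\]
computed in the original game. By Lemma~\ref{lem:occupation}, this is at most $\varepsilon/2$ when $\nu(Z^c)$ is small enough. The modified game then has no stationary $\varepsilon$-equilibrium for $\nu$.

Regard the drift as $\R^d$-valued, using a Borel lift in the case of the torus. By Lusin's theorem we may take $Z$ compact and nonempty, with the drift and costs continuous on $Z$. Extend them continuously by Tietze's theorem, keeping the bounds on the costs. It remains to make each extended drift $\bar f(\cdot,a)$ nonsingular on $Z^c$.

Take a locally finite triangulation of $Z^c$ such that the oscillation of $\bar f(\cdot,a)$ on each simplex is less than half the distance from that simplex to $Z$. Perturb the values at the vertices into general position, and interpolate affinely. For sufficiently small perturbations, the new map differs from $\bar f(x,a)$ by at most $\dist(x,Z)$. It therefore joins continuously with the drift on $Z$. Each of its countably many affine pieces is invertible, so it is nonsingular.
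\end{proof}

The kernel in (b) is weakly continuous, and on the torus its state space is compact. So weak continuity does not ensure approximate stationary equilibria for a given initial distribution, even with two players and finite action sets.

\begin{example}
Part (a) applies to noise that is uniform on a sphere in $\R^d$, $d\ge2$, since then $\hat\rho(k)=O(|k|^{-(d-1)/2})$ \cite[Chapter VIII]{Ste93}. Part (b) applies to Gaussian noise on $\R^d$ with a singular covariance matrix.

On the line, let $w=\sum_{n\ge1}\pm\theta^n$, with independent fair signs and $0<\theta<1/2$. All these laws are atomless and singular. By the Erd\H os--Salem theorem \cite{Sal63}, $\hat\rho$ vanishes at infinity exactly when $1/\theta$ is not a Pisot number. Thus $\theta=2/5$ falls under (a), whereas $\theta=1/3$ falls under (b).
\end{example}

Polynomial decay of $\hat\rho$ and a smooth drift give equilibria for all initial states.

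\begin{theorem}\label{thm:torus}
Let $\sX=\T^d$. Suppose that each $f(\cdot,a)$ is a $C^\infty$ local diffeomorphism and that $\hat\rho(k)=O(|k|^{-s})$ for some $s>0$. Then, for any bounded Borel costs and any $\varepsilon>0$, the game \eqref{eq:system} has a stationary perfect $\varepsilon$-equilibrium.
\end{theorem}

\begin{proof}
Assumption~\ref{as:main} holds with $\lambda$ equal to Lebesgue measure, so it suffices to check \eqref{eq:mstep}. Averaging over the noise maps the Sobolev space $H^r$ boundedly into $H^{r+s}$. Composition with $f(\cdot,a)$ is bounded on $H^r$ for integers $r\ge0$, by the chain rule and a change of variables. By interpolation, it is bounded for all $r\ge0$.

Take $m$ with $ms>d/2$. For continuous $v$, the function $P_{a_1}\cdots P_{a_m}v$ is continuous, and the Sobolev embedding gives
\[
\|P_{a_1}\cdots P_{a_m}v\|\le C\|v\|_{L^2(\lambda)} .
\]
Hence each $m$-step law, from every initial state, has a density with $L^2$ norm at most $C$. Therefore
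\[
\cM^m\one_B\le\sum_{a_1,\dots,a_m}P_{a_1}\cdots P_{a_m}\one_B\le C|\sA|^m\lambda(B)^{1/2},
\]
and Theorem~\ref{thm:perfect} applies.
\end{proof}

For noise that is uniform on a small sphere in $\T^d$, $d\ge2$, the transition probabilities in this theorem include uncountably many mutually singular measures. The kernel is then neither dominated nor setwise continuous.

Our last result shows that nonsingularity cannot be dropped when the noise has no density.

\begin{proposition}\label{prop:singular}
Fix $\rho$ and $\beta\in(0,1)$. Stationary $\varepsilon$-equilibria exist for all games \eqref{eq:system} with arbitrary Borel drift, all initial distributions and all $\varepsilon>0$ if and only if $\rho$ is absolutely continuous.
\end{proposition}

\begin{proof}
If $\rho$ is absolutely continuous, then the kernel is dominated, and existence follows from \cite{Now85} or from Theorem~\ref{thm:finite}. Otherwise, by Theorem~\ref{thm:main}, it suffices to find an atomless $\mu$ for which the noise kernel $K$ is not $\mu$-compact. The law $\mu*\rho$ is then atomless as well.

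Take a compact Lebesgue null set $Z_0$ and $c>0$ with $\rho(Z_0)>c$. Given a compact $Z_{k-1}\subset Z_0$ with $\rho(Z_{k-1})>c$, Fubini's theorem shows that $\rho(Z_{k-1}+h)=0$ for almost every $h$. Choose such an $h_k$, and a compact set
\[
Z_k\subset Z_{k-1}\setminus(Z_{k-1}+h_k)\quad\text{with}\quad\rho(Z_k)>c .
\]
Then $d_k=\dist(Z_k,Z_k+h_k)>0$. We make the choices so that $|h_j|<2^{k-j}d_k$ whenever $j>k$.

Put $Z=\bigcap_kZ_k$, so that $\rho(Z)\ge c$, and put $u(s)=\sum_ks_kh_k$ for $s\in\{0,1\}^{\mathbb N}$. Considering the first index at which two sequences differ shows that the sets $Z+u(s)$ are pairwise disjoint. By compactness, there is a Borel map $\hat s$ on $\sX$ that equals $s$ on $Z+u(s)$. Let $\mu$ be the law of $u(s)$ for independent fair digits $s_k$. It is atomless, since $u$ is injective.

Let $\chi_I$ be the Walsh functions of $s$, which we may regard as functions of $u(s)$. They are bounded and orthonormal. If $K$ were $\mu$-compact, the numbers
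\[
\int\chi_I\,K(\chi_I\circ\hat s)\,d\mu
\]
would tend to zero along any enumeration of the finite sets $I$. So their average over $I\subset\{1,\dots,n\}$ would tend to zero as $n\to\infty$. But this average is the probability that $s$ and $\hat s(u(s)+w)$ agree in their first $n$ digits, which is at least $\rho(Z)\ge c$.
\end{proof}

\section{Conclusion}

For discounted games with finite action sets and nonsingular drift, and for a given initial distribution, we have identified the property of the noise that governs approximate stationary equilibria. When the input and output laws are atomless, compactness from $L^\infty$ to $L^1$ is equivalent both to their existence in all such games and to their recovery from quantized models. For additive noise this means that the characteristic function vanishes at infinity, which is strictly weaker than having a density.

Two questions remain. Our counterexamples have continuous drifts, and we do not know which noise laws suffice when the drift is required to be smooth. We also do not know whether the polynomial decay in Theorem~\ref{thm:torus} can be replaced by mere vanishing at infinity.

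\end{document}
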